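\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\alt}{Alt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Linear Pareto Set Identification in Polynomial Time:\\ Optimal With Three Objectives, Quadratic With Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At small risk $\delta$, identifying the Pareto set of a linear bandit with $d$ objectives takes about $T^\star\log(1/\delta)$ samples, where $T^\star$ is the characteristic time of the instance. The known ways of matching this bound solve exponentially many convex programs or draw about $1/\delta$ posterior samples. We determine what polynomial time allows, for every fixed number of objectives and every fixed covariance between them. With at most three objectives, $(1+\veps)T^\star\log(1/\delta)$ samples suffice, up to a polynomial term independent of $\delta$. With four or more objectives and bounded means, polynomial time squares the characteristic time. We give an algorithm with leading term $\cO((T^\star)^2\log(1/\delta))$, and no smaller exponent is possible unless $\mathrm{NP}=\mathrm{RP}$, even for independent objectives and $\delta=1/10$. For three objectives, we also show that the statistical benefit of strong negative correlation takes exponential time to obtain, under the randomized exponential time hypothesis.
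\end{abstract}

\section{INTRODUCTION}

A vaccine or a chip design is judged on a handful of criteria, and the candidates worth keeping are those that no competitor beats on all of them. Candidates often share features, and the criteria are often correlated. Both facts can greatly reduce the number of experiments needed. \citet{KJK} asked for a method that exploits both optimally at a reasonable computational cost. We show that the existence of such a method depends sharply on the number of criteria.

We use their model. The learner knows a set $\cA\subset\bR^h$ of $K$ \emph{arms} spanning $\bR^h$, a finite set $\cZ\subset\bR^h$ of at least two \emph{answers}, and a positive definite matrix $\Sigma\in\bR^{d\times d}$. The regression matrix $\theta\in\bR^{h\times d}$ is unknown. Pulling $a\in\cA$ returns an independent draw from $\mathcal N(\theta^\top a,\Sigma)$. We rescale the objectives so that $\Sigma_{cc}\le1$ for all $c\in[d]$.

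\paragraph{Pareto Set Identification}
For $\lambda\in\bR^{h\times d}$, write $\lambda_z:=\lambda^\top z$. Under $\lambda$, the answer $x$ \emph{dominates} $z$ if $\lambda_z\le\lambda_x$ coordinate-wise and $\lambda_z\ne\lambda_x$. The undominated answers form the \emph{Pareto set} $S^\star(\lambda)$. Pareto set identification (PSI) is the task of finding $S^\star(\theta)$.

\paragraph{Identification Strategy}
An algorithm pulls arms adaptively, stops after $\tau_\delta$ pulls and recommends a set $\wh S$. Formally, it is a randomized Turing machine that receives rational $(\cA,\cZ,\Sigma,\delta)$ and reads the digits of the observations $X_1,X_2,\dots$ on demand. Let $L$ be the bit length of $(\cA,\cZ,\Sigma)$. The algorithm is \emph{polynomial-time} if its first $t$ rounds take time polynomial in $L$, $t$, the bit length of $\delta$ and $\log(2+\max_{s\le t}\|X_s\|_\infty)$.

\paragraph{Fixed-confidence PSI}
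An algorithm is \emph{$\delta$-correct} if $\bP_\theta(\tau_\delta<\infty,\ \wh S\ne S^\star(\theta))\le\delta$ for every $\theta$. Among those algorithms, we seek a small $\bE_\theta[\tau_\delta]$.

\paragraph{Notation}
Let $\triangle_K$ be the probability simplex and $\one$ the all-ones vector. For $w\in\bR_+^K$ and $U\in\bR^{h\times d}$, let
\[
V_w:=\sum_{a\in\cA}w_aaa^\top,\qquad \|U\|_w^2:=\sum_{a\in\cA}w_a\|U^\top a\|_{\Sigma^{-1}}^2,\qquad B(U):=\max_{a\in\cA}\|U^\top a\|_\infty ,
\]
where $\|v\|_M^2=v^\top Mv$. Thus $B(\theta)\le 1$ says that all means of the arms lie in $[-1,1]$. The covariance enters our bounds through
\[
\omega^2:=\sum_{c,c'}|(\Sigma^{-1})_{cc'}|\qquad\text{and}\qquad \kappa^{-1}:=\min_{y\in\triangle_d}y^\top\Sigma y .
\]
Both $\omega^2$ and $\kappa$ are at least $1$, and both equal $d$ when $\Sigma=I_d$. The notation $\wt\cO(Y)$ hides a factor $\log\log Y$.

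\paragraph{Lower Bound}
Let $\alt(S):=\{\lambda\mid S^\star(\lambda)\ne S\}$. The \emph{radius} of $\theta$ under the allocation $w$, its best value, and the \emph{characteristic time} are
\[
r(\theta,w):=\inf_{\lambda\in\alt(S^\star(\theta))}\|\lambda-\theta\|_w,\qquad r^\star(\theta):=\sup_{w\in\triangle_K}r(\theta,w),\qquad T^\star(\theta):=\frac{2}{r^\star(\theta)^2}.
\]

\begin{lemma}[\citealp{GK,KJK}]\label{lem:lb}
Every $\delta$-correct algorithm satisfies $\bE_\theta[\tau_\delta]\ge T^\star(\theta)\log(1/(2.4\delta))$.
\end{lemma}

\subsection{Algorithms}

\paragraph{Stopping Rules}
The generalized likelihood ratio (GLR) rule stops when $r(\wh\theta,N)^2/2$ is large, where $\wh\theta$ is the estimate and $N$ counts the pulls. An answer escapes domination by choosing, for each of the $p$ Pareto optimal answers, an objective on which to beat it. The direct computation of the GLR therefore solves $d^p$ convex programs per dominated answer. The posterior sampling rule of \citet{KJK} avoids these programs. However, it needs about $1/\delta$ draws to stop, and its $\delta$-correctness was left open in the structured setting with $d\ge2$.

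\paragraph{Sampling Rules}
Optimal sampling rules approximate the saddle point defining $r^\star$, which again requires finding close alternatives. Purely asymptotic guarantees hide this cost, since exhaustive search is affordable once $\log(1/\delta)$ exceeds $d^p$. We therefore ask for bounds that hold at every $\delta$ and have polynomial lower-order terms.

\subsection{Contributions}

We prove a dichotomy that covers every fixed pair $(d,\Sigma)$.
\begin{itemize}
\item For $d\le3$, our algorithm PSICR is polynomial-time and its leading term is within a factor $1+\veps$ of Lemma~\ref{lem:lb} (Theorem~\ref{thm:three}). The GLR itself can be computed exactly in polynomial time for two objectives, and for three independent ones.
\item For every $d$, PSICR attains the leading term $\cO(B(\theta)^2T^\star(\theta)^2\log(1/\delta))$ in polynomial time (Theorem~\ref{thm:square}).
\item For $d\ge4$, the exponent $2$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:four}). This applies to every polynomial-time algorithm, hence to any calibration of posterior sampling with polynomially many draws per round.
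\end{itemize}
For $d=3$, the degree of our running time grows linearly with $\kappa$. Theorem~\ref{thm:corr} shows that an exponential dependence on $\kappa$ is necessary.

\subsection{Related Work}

\citet{Auer} introduced gap-based algorithms for PSI. For unstructured arms and independent objectives, \citet{Crepon} compute the GLR in time about $Kp^d$, so that every fixed $d$ is tractable. Their method moves each arm separately, which shared features prevent. \citet{Das} study fast algorithms for preference cones, also without structure. We use the decomposition of $\alt(S)$ into convex sets from \citet{Crepon} and \citet{KJK}. The PSIPS algorithm of the latter is the closest work to ours: its sample complexity matches $T^\star$ as $\delta\to0$ in the linear model with a bounded convex parameter set.

The efficient $\delta$-correct algorithms for linear PSI have guarantees in terms of Pareto gaps \citep{Kim,KKR}. These are not bounded by any function of $T^\star$, because two close feature vectors can have a tiny gap and still be easy to compare. For $d=1$, efficient algorithms match $T^\star$ up to logarithmic factors or asymptotically \citep{Fiez,Degenne20}.

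\citet{Tzeng} show that best arm identification in combinatorial semi-bandits has no asymptotic computational-statistical gap. \citet{Brukhim} construct a reward class with exponentially many arms that is easy to query and hard to learn. In our setting all arms are listed and the Pareto set of a given $\theta$ is easy to compute. Sparse principal component detection has a well-known quadratic gap under the planted clique assumption \citep{BR}, whereas ours rests on worst-case hardness. In multi-objective optimization, quantities like $r(\theta,w)$ are called stability radii \citep{Roland}, and \citet{Hladik} proves hardness of a related question for interval linear programs.

Several of our tools are borrowed. The alternation of exploration and verification follows \citet{Karnin} and \citet{Chen}, and the game view of the allocation follows \citet{Degenne19}. The net in Appendix~\ref{app:general} is the perceptron argument of \citet{Zhang}. Encoding a two-colouring by two half-spaces is due to \citet{BlumRivest}; see also \citet{Megiddo}.

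\section{PSICR ALGORITHM}

PSICR (PSI with a Certified Radius) works in phases. Each phase estimates $\theta$, computes an allocation, and certifies a lower bound on the radius of the estimate. If this bound is large enough, fresh samples are used to test the estimate. Least-squares estimates are rounded as described in Appendix~\ref{app:correct}.

\begin{algorithm}[ht]
\textbf{Input:} risk $\delta$, oracle with guarantee $\psi$, accuracy $\eta\le1/10$ with $1/\eta\in\mathbb N$\;
Set $H=4hd/\eta^3$\;
\For{$k\ge1$}{
Pull each arm $2^k$ times and get the estimate $\wh\theta_k$ from these pulls only\;
Get $(w_k,\varrho_k)$ by applying Lemma~\ref{lem:design} to $\wh\theta_k$\;
\If{$\varrho_k\ge s_k:=\sqrt{H/2^k}$}{
Take an integer $\beta_k$ with $0\le\beta_k-\log(k(k+1)/\delta)\le2$\;
Set $n_k=(2(1+\eta)\beta_k+H)/((1-2\eta)^2\varrho_k^2)$\;
Pull each $a$ another $\lceil n_kw_{k,a}\rceil$ times and get $\wt\theta_k$ from these pulls only\;
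\textbf{if} $\|\wt\theta_k-\wh\theta_k\|_{w_k}\le2\eta\varrho_k$ \textbf{then return} $S^\star(\wh\theta_k)$\;
}
}
\caption{PSICR}
\end{algorithm}

\subsection{The Certified Stopping Rule}

An \emph{oracle with guarantee $\psi$} receives a rational pair $(\theta,w)$, where $w\in\triangle_K$ has positive entries. It returns a rational $\lambda$ in the closure of $\alt(S^\star(\theta))$ such that
\begin{equation}\label{eq:oracle}
\psi_\theta(\|\lambda-\theta\|_w)\le r(\theta,w).
\end{equation}
The alternative it finds thus certifies that no other alternative is much closer. We speak of a \emph{$\gamma$-oracle} when $\psi_\theta(R)=R/\gamma$. A $1$-oracle computes the GLR.

\begin{lemma}\label{lem:three}
There is a polynomial-time $1$-oracle when $d\le2$, and when $d=3$ and $\Sigma$ is diagonal. For $d=3$, any $\Sigma$ and any rational $\gamma>1$, there is a $\gamma$-oracle whose running time is a polynomial times $|\cZ|^{600\kappa/(\gamma-1)^2}$.
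\end{lemma}

The \emph{greedy oracle} solves one convex program per dominated answer $z$. In that program, $z$ must beat each Pareto optimal answer on the objective where it currently trails the least.

\begin{lemma}\label{lem:greedy}
For all $d$ and $\Sigma$, the greedy oracle is polynomial-time and has guarantee
\[
\psi_\theta(R)=\frac{R^2}{32d\omega^2B(\theta)},\qquad\text{with }\psi_0:=0.
\]
\end{lemma}

\paragraph{Correctness}
If $S^\star(\wh\theta_k)$ is wrong, then $\theta$ is at distance at least $\varrho_k$ from $\wh\theta_k$, and the test detects this.

\begin{lemma}\label{lem:correct}
PSICR is $\delta$-correct with a $\gamma$-oracle and with the greedy oracle.
\end{lemma}

\subsection{Game-based Sampling Rule}

The allocation is computed offline by letting an online learner on $\triangle_K$ play against the oracle. Since the oracle is inexact, we keep the best iterate, for which a certificate is available.

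\begin{lemma}\label{lem:design}
Consider a $\gamma$-oracle or the greedy oracle, and let $F(\theta):=(1-3\eta)\psi_\theta(r^\star(\theta))$. Given $\theta$, with $2K^2/\eta^4$ oracle calls and polynomial extra time, one can compute $w\in\triangle_K$ with positive entries and $\varrho$ such that $F(\theta)\le\varrho\le r(\theta,w)$.
\end{lemma}

\paragraph{Computational Cost}
At most $1+\log_2t$ phases start in the first $t$ rounds. All comparisons can be made between squares, which are rational. Hence, for fixed $\eta$, PSICR is polynomial-time whenever its oracle is.

\section{THEORETICAL GUARANTEES}

We write $T^\star$ and $B$ for $T^\star(\theta)$ and $B(\theta)$. The upper bounds hold for all $\delta\in(0,1)$ and all $\theta$ with $T^\star<\infty$.

\paragraph{Expected Sample Complexity}
With at most three objectives, polynomial time costs essentially nothing.

\begin{theorem}\label{thm:three}
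Let $\veps\in(0,1]$. With a $\gamma$-oracle and a suitable $\eta=\Theta(\veps)$, PSICR is $\delta$-correct and
\[
\bE_\theta[\tau_\delta]\le(1+\veps)\gamma^2\,T^\star\log(1/\delta)+\wt\cO\big(Khd\,\veps^{-3}(1+\gamma^2T^\star)\big).
\]
\textbf{1)} If $d\le2$, or $d=3$ and $\Sigma$ is diagonal, this holds with $\gamma=1$ in polynomial time, with a polynomial dependence on $1/\veps$.\\
\textbf{2)} If $d=3$, it holds for every rational $\gamma>1$, with an extra factor $|\cZ|^{600\kappa/(\gamma-1)^2}$ in the running time. This is polynomial for fixed $\Sigma$ and $\gamma$.
\end{theorem}

Exact asymptotic optimality follows by taking $\veps$ of order $\log(1/\delta)^{-1/4}$ and $(\gamma-1)^2$ of order $\min\{1,\log|\cZ|/\log\log(1/\delta)\}$. The extra factor is then $(|\cZ|\log(1/\delta))^{\cO(\kappa)}$. Note also that exhaustive search is a $1$-oracle for every $d$, so the obstructions below are purely computational.

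\begin{theorem}\label{thm:square}
For all $d$ and $\Sigma$, PSICR with the greedy oracle and a small absolute constant $\eta$ is polynomial-time and $\delta$-correct, and
\[
\bE_\theta[\tau_\delta]\le600\,(d\omega^2B\,T^\star)^2\log(1/\delta)+\wt\cO\big(Khd\,(1+(d\omega^2B\,T^\star)^2)\big).
\]
\end{theorem}

\paragraph{Computational Lower Bounds}
From four objectives on, the square cannot be avoided.

\begin{theorem}\label{thm:four}
Fix $d\ge4$, a rational covariance $\Sigma$ and $\veps\in(0,1)$. Suppose that a polynomial-time algorithm has one of the following properties on all instances with $\cZ=\cA$ and $B(\theta)\le1$.\\
\textbf{1)} For $\delta=1/10$, it is $\delta$-correct and $\bE_\theta[\tau_\delta]\le\poly(L)(1+T^\star)^{2-\veps}$.\\
\textbf{2)} For all $\delta\le1/10$, it is $\delta$-correct and $\bE_\theta[\tau_\delta]\le\poly(L)(1+T^\star)^{2-\veps}\log(1/\delta)+\poly(L,T^\star)$.\\
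Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The proof only uses parameters in $[-1,1]^{h\times d}$. Restricting the parameter set can only decrease $T^\star$, so the theorem also holds when the learner knows this bound. Unlimited preprocessing of the features into polynomial-size advice does not help either, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Appendix~\ref{app:reduction}).

\begin{corollary}
Fix $d$ and a rational $\Sigma$. Let $a(d,\Sigma)$ be the infimum of the exponents $a$ for which some polynomial-time $\delta$-correct algorithm has $\bE_\theta[\tau_\delta]\le\poly(L)(1+T^\star)^a\log(1/\delta)$ whenever $B(\theta)\le1$ and $\delta\le1/10$. If $\mathrm{NP}\ne\mathrm{RP}$, then
\[
a(d,\Sigma)=1\ \text{ for } d\le3,\qquad a(d,\Sigma)=2\ \text{ for } d\ge4 .
\]
\end{corollary}

Indeed, Lemma~\ref{lem:lb} applied to small multiples of a fixed $\theta$ gives $a\ge1$, and Theorems~\ref{thm:three}--\ref{thm:four} give the rest.

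\paragraph{Correlated Objectives}
In the experiments of \citet{KJK}, negative correlation reduces the sample complexity. With three objectives, it also increases the computational cost.

\begin{theorem}\label{thm:corr}
Let $d=3$ and $\cZ=\cA$, with $\Sigma$ part of the input. Consider an algorithm that is $\delta$-correct and has $\bE_\theta[\tau_\delta]\le C\,T^\star\log(1/\delta)+\poly(L,\kappa,T^\star)$ for all $\delta\le1/10$.\\
\textbf{1)} If it is polynomial-time and $C=\cO(\kappa^{1-\veps})$ for some $\veps\in(0,1)$, then $\mathrm{NP}=\mathrm{RP}$.\\
\textbf{2)} If its running time is $2^{o(\kappa)}$ times a polynomial and $C$ is constant, then the randomized exponential time hypothesis fails.
\end{theorem}

Theorem~\ref{thm:three} nearly matches both statements. Taking $\gamma$ of order $1+\sqrt\kappa$ gives $C=\cO(\kappa)$ in polynomial time, and taking $\gamma=2$ gives a constant $C$ with an extra factor $2^{\cO(\kappa\log|\cZ|)}$.

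\subsection{Proof Sketches}

All three arguments rely on the same observation. The distance $r_-$ to the alternatives in which one element of $S=S^\star(\theta)$ dominates another is easy to compute. The remaining alternatives only matter inside the ball of radius $r_-$, where $S$ is an antichain.

\subsubsection{Proof Sketch of Lemma~\ref{lem:three}}
Inside the ball, each element of $S$ beats each other element on some objective. We show that one such objective per ordered pair can be guessed from a short list. A guess defines $d$ partial orders on $S$, and an escaping answer defines a cover of $S$ by one down-set of each order. When $d=3$, an antichain of one order is a chain in the other two. As a result, a minimal cover is determined by six elements of $S$.

\subsubsection{Proof Sketch of Lemma~\ref{lem:greedy}}
Suppose that $z$ trails each $x\in S$ only slightly on some objective. We move every objective a little away from the average of the objectives, at a cost proportional to $B$. This lets $z$ escape from every $x$ whose mean is far from that of $z$. The antichain property forces the remaining vectors $x-z$ to point in a common direction, so one more shift handles all of them.

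\subsubsection{Proof Sketch of Theorem~\ref{thm:four}}
Two objectives keep $S$ an antichain. The other two encode a colouring problem at a small scale $\Delta^2$. If no proper colouring exists, the radius is of order at least $\Delta$, up to factors polynomial in $h$. If one exists, there is an alternative at distance about $\Delta^2$. An algorithm that stops well before $\Delta^{-4}$ pulls has therefore refuted the colouring instance.

\section{PERSPECTIVES}

For linear PSI, polynomial time is essentially free up to three objectives and squares the characteristic time from four on. Our results concern complexity, and we report no experiments. The oracle for two objectives and the greedy oracle solve $\cO(|\cZ|^2)$ quadratic programs, but the three-objective oracle has a high degree and would need work to be practical. We have not optimized the terms independent of $\delta$.

We do not know whether the exact GLR is polynomial-time for three objectives with a fixed non-diagonal covariance. Our upper bounds are stated for the unconstrained $T^\star$, and it would be useful to know which constraints on $\theta$ can be exploited efficiently. Finally, the quadratic lower bound is a worst-case statement, which leaves room for better guarantees on random features.

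\appendix

\section{OUTLINE}

\begin{itemize}
\item Appendix~\ref{app:notation} fixes notation and describes the alternative set.
\item Appendices~\ref{app:three} and~\ref{app:greedy} construct the oracles (Lemmas~\ref{lem:three} and~\ref{lem:greedy}).
\item Appendices~\ref{app:correct} and~\ref{app:saddle} prove Lemmas~\ref{lem:correct} and~\ref{lem:design}.
\item Appendix~\ref{app:sample} proves Theorems~\ref{thm:three} and~\ref{thm:square}.
\item Appendix~\ref{app:hard} proves Theorems~\ref{thm:four} and~\ref{thm:corr}.
\end{itemize}

\section{NOTATION AND ALTERNATIVES}\label{app:notation}

In Appendices~\ref{app:notation}--\ref{app:greedy} we fix the input $(\theta,w)$ of the oracle. We write $S=S^\star(\theta)$, $p=|S|$, $V=V_w$ and $|b|=\|b\|_{V^{-1}}$. Distances between matrices are measured in $\|\cdot\|_w$.

For $v\in\bR^d$ we have $\|v\|_\infty\le\|v\|_{\Sigma^{-1}}\le\omega\|v\|_\infty$, where the first inequality uses $\Sigma_{cc}\le1$. Hence, for every matrix $U$, each of its columns $u$, and every $b\in\bR^h$,
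\begin{equation}\label{eq:norms}
\|u\|_V\le\|U\|_w\le\omega B(U),\qquad \|U^\top b\|_\infty\le\|U\|_w\,|b| .
\end{equation}
For distinct $x,x'\in S$, for $z\in\cZ\setminus S$ and for $\phi:S\to[d]$, let
\[
W_{x,x'}:=\{\lambda\mid\lambda_x\le\lambda_{x'}\},\qquad C(z,\phi):=\{\lambda\mid\forall x\in S,\ \lambda_x(\phi(x))<\lambda_z(\phi(x))\}.
\]
Let $r_-:=\min_{x\ne x'}\dist(\theta,W_{x,x'})$, with $r_-=\infty$ if $p=1$.

For $b=x-x'$, the matrix $U=V^{-1}bv^\top/|b|^2$ satisfies $U^\top b=v$ and $\|U\|_w=\|v\|_{\Sigma^{-1}}/|b|$. Subtracting it from $\lambda$ shows that
\begin{equation}\label{eq:move}
v\ge\lambda_x-\lambda_{x'}\quad\Longrightarrow\quad\dist(\lambda,W_{x,x'})\le\|v\|_{\Sigma^{-1}}/|x-x'| .
\end{equation}

The next lemma is the known decomposition of $\alt(S)$. We include a proof in order to account for ties.

\begin{lemma}\label{lem:decomp}
The closure of $\alt(S)$ is the union of the sets $W_{x,x'}$ and $\overline{C(z,\phi)}$. It contains $0$.
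\end{lemma}

\begin{proof}
If $\lambda\in W_{x,x'}$, subtracting any positive multiple of $(x-x')\one^\top$ makes $x$ dominated. If $\lambda\in C(z,\phi)$, no element of $S$ dominates $z$, which is impossible when $S^\star(\lambda)=S$. This proves one inclusion.

Conversely, let $\lambda\in\alt(S)$ lie in no $W_{x,x'}$. If every $z\notin S$ were dominated by an element of $S$, transitivity would give $S^\star(\lambda)=S$. So there is $z\notin S$ such that, for each $x\in S$, either $\lambda_x(c)<\lambda_z(c)$ for some $c$, or $\lambda_x=\lambda_z$. The second case occurs for at most one $x$. If it does, add a small positive multiple of $z-x$ to the first column of $\lambda$. This puts $x$ in the first case and preserves the other strict inequalities. Hence $\lambda\in\overline{C(z,\phi)}$ for some $\phi$.

Finally, $S^\star(0)=\cZ$, so $0\in\alt(S)$ if $S\ne\cZ$. If $S=\cZ$, then $p\ge2$ and $0\in W_{x,x'}$.
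\end{proof}

Emptiness of $C(z,\phi)$ is decided by linear programming, and a nonempty $C(z,\phi)$ has the closure obtained by weakening its inequalities. Convex quadratic programs with rational data are solved exactly in polynomial time \citep{KTK}. We can therefore project $\theta$ on any one of these sets in polynomial time.

\section{AT MOST THREE OBJECTIVES}\label{app:three}

Call a list $\Phi$ of maps $S\to[d]$ \emph{complete up to $R$} if the following holds: whenever $\lambda\in C(z,\phi)$ for some $z,\phi$ and $\|\lambda-\theta\|_w<R$, there is $\phi'\in\Phi$ with $\lambda\in C(z,\phi')$.

A list that is complete up to $r_-/\gamma$ yields a $\gamma$-oracle. Project $\theta$ on all the sets $W_{x,x'}$ and on the nonempty sets $\overline{C(z,\phi)}$ with $\phi\in\Phi$, and return the closest projection. If $r(\theta,w)\ge r_-/\gamma$, its distance is at most $r_-\le\gamma r(\theta,w)$. Otherwise, by Lemma~\ref{lem:decomp} and completeness, its distance is exactly $r(\theta,w)$.

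It remains to construct such lists. If $p=1$ we list all $d$ maps, and if $r_-=0$ the empty list is complete. So we assume $0<r_-<\infty$, which forces $d\ge2$.

\subsection{Two Objectives}

Let $\|\lambda-\theta\|_w<r_-$. Two elements of $S$ cannot tie on the first objective anywhere on the segment $[\theta,\lambda]$, since such a point would lie in some $W_{x,x'}$. The first objective thus sorts $S$ in the same order under $\theta$ and under $\lambda$. If $\lambda\in C(z,\phi)$, then $\{x\mid\lambda_x(1)<\lambda_z(1)\}$ is an initial segment of this order, and $z$ beats all other elements of $S$ on the second objective. The $p+1$ maps that equal $1$ on an initial segment and $2$ elsewhere are therefore complete up to $r_-$.

\subsection{Covers by Three Partial Orders}

A \emph{skeleton} is a triple $(>_1,>_2,>_3)$ of strict partial orders on $S$ such that, for every \emph{ordered} pair $(x,x')$ of distinct elements, $x>_cx'$ holds for some $c$. A \emph{cover} is a triple $(D_1,D_2,D_3)$ with union $S$ in which $D_c$ is a down-set of $>_c$. It is \emph{minimal} if it is minimal for coordinate-wise inclusion.

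\begin{lemma}\label{lem:covers}
A skeleton has at most $(p^2+1)^3$ minimal covers. A list of covers that contains all of them can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $(D_1,D_2,D_3)$ be a minimal cover with $D_1\ne\emptyset$, and let $G$ be the set of $>_1$-maximal elements of $D_1$. No element of $G$ lies in $D_2\cup D_3$, since it could then be removed from $D_1$.

Let $x\ne x'$ be in $G$. They are incomparable for $>_1$, so each of the ordered pairs $(x,x')$ and $(x',x)$ belongs to $>_2$ or to $>_3$. By antisymmetry, the two pairs do not belong to the same order. Hence $x$ and $x'$ are comparable in both orders, and $G$ is a chain for $>_2$ and for $>_3$. Let $g_2$ and $g_3$ be its respective minima, and let
\[
G':=\{x\in S\mid x\ge_2g_2\text{ and }x\ge_3g_3\}\supseteq G .
\]
Since $g_2\notin D_2$ and $D_2$ is a down-set, $G'$ is disjoint from $D_2$. Likewise it is disjoint from $D_3$. So $G\subseteq G'\subseteq D_1$, and $D_1$ is the down-set of $>_1$ generated by $G'$.

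Thus $D_1$ is either empty or determined by the pair $(g_2,g_3)$, and the same holds for $D_2$ and $D_3$ by symmetry. We enumerate these $(p^2+1)^3$ triples and keep those with union $S$.
\end{proof}

We say that $\lambda$ \emph{respects} a skeleton if $x>_cx'$ implies $\lambda_x(c)>\lambda_{x'}(c)$. Suppose that it does, and that $\lambda\in C(z,\phi)$. Then the sets $\{x\mid\lambda_x(c)<\lambda_z(c)\}$ form a cover, which contains a minimal cover $(D_1,D_2,D_3)$. Hence $\lambda\in C(z,\phi')$ for $\phi'(x):=\min\{c\mid x\in D_c\}$.

By Lemma~\ref{lem:covers}, it now suffices to list skeletons such that every $\lambda$ with $\|\lambda-\theta\|_w<r_-/\gamma$ respects one of them. We will list triples of relations $(\rhd_1,\rhd_2,\rhd_3)$ such that, for each such $\lambda$, some listed triple satisfies
\begin{itemize}
\item[(i)] $x\rhd_cx'$ implies $\lambda_x(c)>\lambda_{x'}(c)$;
\item[(ii)] every ordered pair of distinct elements of $S$ belongs to some $\rhd_c$.
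\end{itemize}
The transitive closures of this triple form a skeleton respected by $\lambda$. Listed triples whose closures do not form a skeleton are discarded. Below, $u_1,u_2,u_3$ are the columns of $\lambda-\theta$.

\subsection{Special Case: Independent Objectives}

Let $\Sigma$ be diagonal and $\|\lambda-\theta\|_w<r_-$. Put $g_{x,x'}:=(\theta_x-\theta_{x'})_+/|x-x'|\in\bR^3$. By \eqref{eq:move},
\[
\sum_c\frac{\|u_c\|_V^2}{\Sigma_{cc}}=\|\lambda-\theta\|_w^2<r_-^2\le\sum_c\frac{g_{x,x'}(c)^2}{\Sigma_{cc}} .
\]
Define $x\rhd_cx'$ by $g_{x,x'}(c)>\|u_c\|_V$. The display gives (ii), and the Cauchy--Schwarz inequality gives (i). Each $\rhd_c$ is obtained by thresholding $p(p-1)$ known numbers, so it takes at most $p^2$ values. We list all $p^6$ triples and obtain a $1$-oracle.

\subsection{General Covariance}\label{app:general}

Let $\|\lambda-\theta\|_w<r_-/\gamma$ and $s:=(1-1/\gamma)r_-$.

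\paragraph{A margin.}
Let $y$ minimize $y^\top\Sigma y$ on $\triangle_3$. By first-order optimality, $v:=\kappa\Sigma y$ satisfies $v\ge\one$, and $\|v\|_{\Sigma^{-1}}^2=\kappa$. Fix distinct $x,x'\in S$. We have $\dist(\lambda,W_{x,x'})\ge s>0$, so $m:=\max_c(\lambda_x(c)-\lambda_{x'}(c))$ is positive. Applying \eqref{eq:move} to $mv$ gives $m\ge s|x-x'|/\sqrt\kappa$.

Choose rationals $\nu_{x,x'}=\nu_{x',x}\in[|x-x'|,2|x-x'|]$ and $\alpha\in[s/(10\sqrt\kappa),s/(5\sqrt\kappa)]$. They do not depend on $\lambda$, and
\begin{equation}\label{eq:margin}
\max_c\,(\lambda_x(c)-\lambda_{x'}(c))\ge\tfrac52\,\alpha\nu_{x,x'} .
\end{equation}

\paragraph{A net.}
Let $Q:=\{V^{-1}(x-x')/\nu_{x,x'}\mid x\ne x'\in S\}$. This set is symmetric, and its elements have $V$-norm at most $1$. Start from $\wh u_c=0$. While some $q\in Q$ satisfies $q^\top V(u_c-\wh u_c)>\alpha$, add $\alpha q$ to $\wh u_c$. Each step decreases $\|u_c-\wh u_c\|_V^2$ by more than $\alpha^2$. By \eqref{eq:norms}, the number of steps is at most
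\[
\frac{r_-^2}{\gamma^2\alpha^2}\le\frac{100\kappa}{(\gamma-1)^2}=:J .
\]
At the end, $|(x-x')^\top(u_c-\wh u_c)|\le\alpha\nu_{x,x'}$ for all pairs. Define $x\rhd_cx'$ by
\[
\theta_x(c)-\theta_{x'}(c)+(x-x')^\top\wh u_c>\alpha\nu_{x,x'} .
\]
The left side is within $\alpha\nu_{x,x'}$ of $\lambda_x(c)-\lambda_{x'}(c)$. This gives (i), and together with \eqref{eq:margin} it gives (ii).

Each $\wh u_c$ is $\alpha$ times a sum of at most $J$ elements of $Q$. There are at most $p^{2J}$ such sums, so we list at most $p^{6J}$ triples. This completes the proof of Lemma~\ref{lem:three}.\qed

\section{THE GREEDY ORACLE}\label{app:greedy}

For $z\notin S$ and $x\in S$, let $\phi_z(x)$ be an objective $c$ that minimizes $\theta_x(c)-\theta_z(c)$. The candidates of the greedy oracle are the matrix $0$ and the projections of $\theta$ on the sets $W_{x,x'}$ and on the nonempty sets $\overline{C(z,\phi_z)}$. It returns the closest one. By Lemma~\ref{lem:decomp}, this point lies in the closure of $\alt(S)$.

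\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $R$ be the distance from $\theta$ to the returned point. We may assume $R>0$. Since $0$ is a candidate, \eqref{eq:norms} gives $\rho:=R/\omega\le B$. Put
\[
\veps:=\frac{\rho}{4B},\qquad g:=\frac{\veps\rho}{8d}=\frac{R^2}{32d\omega^2B}\le\frac{\rho}{32}.
\]
We must show that $r(\theta,w)\ge g$. Since $r_-\ge R\ge g$, it suffices by Lemma~\ref{lem:decomp} to show that every $C(z,\phi)$ is at distance at least $g$ from $\theta$.

Fix $z\notin S$, and write $b_x=x-z$ and $v_x=\theta^\top b_x$ for $x\in S$. If some $x$ satisfies $\min_cv_x(c)\ge g|b_x|$, the claim for this $z$ follows from \eqref{eq:norms}. So suppose that
\begin{equation}\label{eq:small}
\min_cv_x(c)<g|b_x|\qquad\text{for all }x\in S .
\end{equation}
We construct a point of $C(z,\phi_z)$ at distance less than $R$, which contradicts the definition of $R$.

\paragraph{Close answers share a direction.}
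Call $x\in S$ \emph{close} if $\|v_x\|_\infty<\rho|b_x|/2$. For distinct $x,x'\in S$, the bound $r_-\ge R$ and \eqref{eq:move} give $\|v_x-v_{x'}\|_\infty\ge\rho|b_x-b_{x'}|$. If both are close, it follows that $|b_x-b_{x'}|\le(|b_x|+|b_{x'}|)/2$. Then
\[
2b_x^\top V^{-1}b_{x'}=|b_x|^2+|b_{x'}|^2-|b_x-b_{x'}|^2\ge\tfrac12\big(|b_x|^2+|b_{x'}|^2\big)\ge|b_x|\,|b_{x'}| .
\]
Let $q=V^{-1}b_{x_0}/|b_{x_0}|$ for some close $x_0$, and $q=0$ if there is none. Then $\|q\|_V\le1$. We have $q^\top b_x\ge|b_x|/2$ for every close $x$, and $q^\top b_x\ge-|b_x|$ for every $x\in S$.

\paragraph{The alternative.}
Let
\[
\lambda:=\theta+\veps\,\theta\big(I_d-\one\one^\top/d\big)-2g\,q\one^\top .
\]
Then $\|\lambda-\theta\|_w\le2\veps\omega B+2g\omega\le R/2+R/16<R$.

Fix $x\in S$. Let $m$, $\bar m$ and $M$ be the minimum, the average and the maximum of the coordinates of $v_x/|b_x|$. For $c=\phi_z(x)$,
\[
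\frac{\lambda_x(c)-\lambda_z(c)}{|b_x|}=m-\veps(\bar m-m)-2g\,\frac{q^\top b_x}{|b_x|},
\]
where $m<g$ by \eqref{eq:small}. We check that this is negative.
\begin{itemize}
\item If $x$ is close, it is at most $m-g<0$.
\item If $m\le-\rho/2$, it is at most $-\rho/2+2g<0$.
\item Otherwise $M\ge\rho/2$, so $\bar m-m\ge(M-m)/d\ge3\rho/(8d)$. The quantity is then at most $m-3g+2g<0$.
\end{itemize}
Hence $\lambda\in C(z,\phi_z)$, which is the desired contradiction.
\end{proof}

\section{CORRECTNESS OF THE STOPPING RULE}\label{app:correct}

Consider a batch in which each arm $a$ is pulled $N_a\ge1$ times, with $N$ chosen beforehand. Its least-squares estimate $\theta^{\rm LS}$ satisfies $\|\theta^{\rm LS}-\theta\|_N^2\sim\chi^2_{hd}$. By reading polynomially many digits, PSICR computes a rational $\theta'$ with $\|\theta'-\theta^{\rm LS}\|_N\le1$ and uses it as the estimate. Let $D:=4hd=\eta^3H$, so that $\sqrt{hd}+1\le\sqrt D$. By Gaussian concentration of the norm, for all $\beta>0$,
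\begin{equation}\label{eq:conc}
\bE\|\theta'-\theta\|_N^2\le D,\qquad\bP\big(\|\theta'-\theta\|_N\ge\sqrt D+\sqrt{2\beta}\big)\le e^{-\beta}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Condition on the history before the test of phase $k$, and suppose that $S^\star(\wh\theta_k)\ne S^\star(\theta)$. Then $\|\theta-\wh\theta_k\|_{w_k}\ge r(\wh\theta_k,w_k)\ge\varrho_k$. If the test succeeds, then $\|\wt\theta_k-\theta\|_{w_k}\ge(1-2\eta)\varrho_k$. The counts $N$ of the test satisfy $N\ge n_kw_k$, so
\[
\|\wt\theta_k-\theta\|_N^2\ge2(1+\eta)\beta_k+H\ge2(1+\eta)\beta_k+(1+1/\eta)D\ge\big(\sqrt D+\sqrt{2\beta_k}\big)^2 .
\]
By \eqref{eq:conc}, this has probability at most $\delta/(k(k+1))$. Summing over $k$ gives $\delta$.
\end{proof}

\section{SADDLE-POINT CONVERGENCE}\label{app:saddle}

We use the following bound for follow-the-regularized-leader \citep[Theorem~2.11]{SS}. Let $P\subseteq\triangle_K$ be closed and convex, and let $w^j$ maximize $\langle w,\sum_{i<j}g^i\rangle-\|w\|_2^2/(2\zeta)$ over $P$. Then, for all $w\in P$,
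\[
\sum_{j\le J}\langle w-w^j,g^j\rangle\le\frac1{2\zeta}+\zeta\sum_{j\le J}\|g^j\|_2^2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Take $P=\{w\in\triangle_K\mid\min_aw_a\ge\eta/K\}$, $\zeta=\eta^3/(2K^2)$ and $J=2K^2/\eta^4$. At step $j$, the oracle is called on $(\theta,w^j)$ and returns $\lambda^j$. Let $R_j=\|\lambda^j-\theta\|_{w^j}$. If $R_j=0$, then $\lambda^j=\theta$ and $r^\star(\theta)=0$, and we return $(w^j,0)$.

Otherwise, let $g^j_a$ be $\|(\lambda^j-\theta)^\top a\|_{\Sigma^{-1}}^2/R_j^2$ rounded down to a multiple of $\eta$. The rounding keeps the bit length of all iterates polynomial. We have $\langle w^j,g^j\rangle\le1$, hence $\|g^j\|_2\le\|g^j\|_1\le K/\eta$, and the regret is at most $\eta J$.

Let $R=\max_jR_j$. For any $w\in\triangle_K$, the point $w'=(1-\eta)w+\eta\one/K$ lies in $P$. Since $\lambda^j$ is in the closure of $\alt(S^\star(\theta))$, we have $\langle w',g^j\rangle\ge(1-\eta)r(\theta,w)^2/R^2-\eta$ for every $j$. The regret bound then gives $(1-\eta)r(\theta,w)^2/R^2\le1+2\eta$. Taking the supremum over $w$ yields $R^2\ge(1-3\eta)r^\star(\theta)^2$.

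We return an iterate $w^j$ with $R_j=R$, together with $\varrho=\psi_\theta(R)$. Then $\varrho\le r(\theta,w^j)$ by \eqref{eq:oracle}, and $\varrho\ge F(\theta)$ for both forms of $\psi$.
\end{proof}

\section{EXPECTED SAMPLE COMPLEXITY}\label{app:sample}

Here $\|\cdot\|_\one$ is the norm $\|\cdot\|_w$ for $w=\one$. It dominates $B(\cdot)$ and every $\|\cdot\|_w$ with $w\in\triangle_K$.

\begin{lemma}\label{lem:lip}
For both kinds of oracle, $|F(\theta)-F(\theta')|\le\|\theta-\theta'\|_\one$.
\end{lemma}

\begin{proof}
If $S^\star(\theta)=S^\star(\theta')$, then $r(\theta,w)$ and $r(\theta',w)$ are distances to the same set. Otherwise both are at most $\|\theta-\theta'\|_w$. So $r^\star$ is $1$-Lipschitz, which settles the case of a $\gamma$-oracle. The map $B$ is also $1$-Lipschitz, and $r^\star\le\omega B$ by Lemma~\ref{lem:decomp} and \eqref{eq:norms}. On the convex cone $\{0\le r\le\omega b\}$, the partial derivatives of $r^2/b$ are bounded by $2\omega$ and $\omega^2$. Their sum is at most $32d\omega^2$, which settles the greedy case.
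\end{proof}

\begin{lemma}\label{lem:sample}
If $F:=F(\theta)>0$, then PSICR satisfies
\[
\bE_\theta[\tau_\delta]\le(1+\cO(\eta))\frac{2\log(1/\delta)}{F^2}+\wt\cO\big(K(1+H/F^2)\big).
\]
\end{lemma}

\begin{proof}
Let $\xi_k:=\|\wh\theta_k-\theta\|_\one/s_k$, and call phase $k$ \emph{good} if $\xi_k\le\eta$. Given that phase $k$ is reached, \eqref{eq:conc} yields $\bE[\xi_k^2]\le D/H=\eta^3$, so the phase is good with probability at least $1-\eta$. By Lemmas~\ref{lem:design} and~\ref{lem:lip}, $\varrho_k\ge F-\xi_ks_k$. Whenever the test is run we have $\varrho_k\ge s_k$, and therefore
\begin{equation}\label{eq:ratio}
F/\varrho_k\le\min\{1+\xi_k,\ F/s_k\}.
\end{equation}

\paragraph{Number of phases.}
Suppose that the test is run in a good phase. Then $\|\wh\theta_k-\theta\|_{w_k}\le\eta\varrho_k$. Given the history before the test, $\bE\|\wt\theta_k-\theta\|_{w_k}^2\le D/n_k\le\eta^3\varrho_k^2$. By Markov's inequality, the test succeeds with probability at least $1-\eta$. In particular, the expected number of tests run in good phases is at most $1/(1-\eta)$.

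Let $k_0$ be the first $k\ge1$ with $(1+\eta)s_k\le F$, so that $2^{k_0}\le2+3H/F^2$. Every good phase $k\ge k_0$ runs its test. Hence phase $k\ge k_0$ is reached with probability $\pi_k\le(2\eta)^{k-k_0}$.

\paragraph{Leading term.}
Let $Y$ be the sum of $F^2/\varrho_k^2$ over all tests. We apply \eqref{eq:ratio} to three groups of phases.
\begin{itemize}
\item Good phases contribute at most $(1+\eta)^2/(1-\eta)$ to $\bE[Y]$.
\item Bad phases $k<k_0$ contribute at most $\eta\sum_{k<k_0}F^2/s_k^2\le2\eta(1+\eta)^2$.
\item Bad phases $k\ge k_0$ contribute at most $\sum_{k\ge k_0}\pi_k\,\bE[(1+\xi_k)^2;\,\xi_k>\eta]\le(2\eta+2\eta^3)/(1-2\eta)$.
\end{itemize}
Thus $\bE[Y]\le1+\cO(\eta)$.

\paragraph{Conclusion.}
Since $\varrho_k^{-2}\le2^k/H$ in every test, we have
\[
n_k\le\frac{2(1+\eta)\log(1/\delta)}{(1-2\eta)^2\varrho_k^2}+\cO\big(2^k\log(k+1)\big).
\]
The first terms add up to $(1+\cO(\eta))\,2Y\log(1/\delta)/F^2$. All other pulls of phase $k$ number $\cO(2^k(K+\log(k+1)))$. As $4\eta<1/2$, their expected total is $\cO(2^{k_0}(K+\log(k_0+1)))$.
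\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:three} and~\ref{thm:square}]
For a $\gamma$-oracle, $2/F^2=\gamma^2T^\star/(1-3\eta)^2$. For the greedy oracle, $2/F^2=512(d\omega^2BT^\star)^2/(1-3\eta)^2$. Lemma~\ref{lem:sample} then gives both bounds. Correctness is Lemma~\ref{lem:correct}, and the running times follow from Lemmas~\ref{lem:three}, \ref{lem:greedy} and~\ref{lem:design}.
\end{proof}

\section{COMPUTATIONAL LOWER BOUNDS}\label{app:hard}

An instance of \emph{set splitting} is a list of $m$ triples in $[n]^3$. It is \emph{colourable} if some $\sigma\in\{\pm1\}^n$ is constant on no triple. Deciding colourability is NP-complete \citep{Lovasz}. The standard reduction from 3SAT through not-all-equal satisfiability has linear size. By the sparsification lemma \citep{IPZ}, the randomized exponential time hypothesis therefore excludes bounded-error algorithms running in time $2^{o(n+m)}$. We also use that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$ \citep{Ko}.

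\subsection{Construction}

Fix a rational $\Delta\in(0,1]$. We treat two cases together. If $d\ge4$, the covariance is the given $\Sigma$. If $d=3$, it has unit diagonal, $\Sigma_{12}=-1+\Delta^2/8$ and $\Sigma_{13}=\Sigma_{23}=0$. In that case the minimizer defining $\kappa$ has $y_1=y_2$ by symmetry, which gives $\kappa=1+16/\Delta^2$.

Let $p=n+2m$ and $h=1+n+p$. Name the canonical basis of $\bR^h$ as $e_0,e_1,\dots,e_n,f_1,\dots,f_p$. Let $\alpha_\ell=2^{\ell-n}$ if $d=3$ and $\ell\le n$, and $\alpha_\ell=1$ otherwise. For $\ell\in[p]$, we define $b_\ell\in\bR^h$ and $\mu_\ell\in\bR^d$ as follows.
\begin{itemize}
\item For $\ell\le n$, let $b_\ell=e_\ell$ and $\mu_\ell(1)=\mu_\ell(2)=2\alpha_\ell\Delta$.
\item The indices $\ell>n$ enumerate the pairs formed by a triple $(i,j,k)$ and an objective $c\in\{1,2\}$. For such an index, let $b_\ell=-(e_i+e_j+e_k)$, $\mu_\ell(c)=-4\Delta$ and $\mu_\ell(3-c)=30\ell$.
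\item For all $\ell$, let $\mu_\ell(3)=10(p+1-\ell)$, and $\mu_\ell(c)=10\ell$ for $c\ge4$.
\end{itemize}
Let $x_\ell:=\alpha_\ell(b_\ell+\Delta f_\ell/4)$ and $S:=\{x_1,\dots,x_p\}$. Call the $h$ vectors $e_0$, $e_0+e_i$ and $e_0+f_\ell$ the \emph{probes}. The set $\cA=\cZ$ consists of $S$, the probes and the vector $0$. Define $\theta$ by
\[
\theta^\top e_i=0\ \ (i\in[n]),\qquad\theta^\top f_\ell=\frac{4\mu_\ell}{\alpha_\ell\Delta},\qquad\theta^\top e_0=-\Big(3+\max_\ell\|\theta^\top f_\ell\|_\infty\Big)\one ,
\]
so that $\theta_{x_\ell}=\mu_\ell$. Finally, let $v=(1,-1,0,\dots,0)\in\bR^d$ and $q=\|v\|_{\Sigma^{-1}}^2$. Then $q$ is a constant if $d\ge4$, and $q=2/(2-\Delta^2/8)\le2$ if $d=3$.

\begin{lemma}\label{lem:gadget}
We have $S^\star(\theta)=S$. If the instance is not colourable, then $T^\star(\theta)\le4h$. If it is colourable, some $\lambda\in\alt(S)$ satisfies $\|(\lambda-\theta)^\top a\|_{\Sigma^{-1}}^2\le81q\Delta^2$ for all $a\in\cA$.
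\end{lemma}

\begin{proof}
Let $w$ be uniform on the probes, and let $\lambda=\theta+U$ with $\|U\|_w^2\le1/(2h)$. Every basis vector $e$ is a probe or a difference of two probes, so $\|U^\top e\|_{\Sigma^{-1}}^2\le2h\|U\|_w^2\le1$. Hence $|y^\top U^\top e|\le\|y\|_\Sigma$ for all $y\in\bR^d$. In particular, all entries of $U$ lie in $[-1,1]$. Write $u_i=U^\top e_i$. When $d=3$, the choice $y=(1,1,0)$ also gives $|u_i(1)+u_i(2)|\le\Delta/2$. We have
\[
\lambda_{x_\ell}=\mu_\ell+\alpha_\ell(U^\top b_\ell+\zeta_\ell)\quad\text{with }\|\zeta_\ell\|_\infty\le\Delta/4,\qquad\text{so}\quad\|\lambda_{x_\ell}-\mu_\ell\|_\infty\le4 .
\]

\paragraph{Only the status of $0$ can change.}
Under $\lambda$, every coordinate of every probe is at most $-1$, so $0$ dominates the probes. The sequence $\lambda_{x_\ell}(3)$ is positive and strictly decreasing in $\ell$. If $d\ge4$, the sequence $\lambda_{x_\ell}(4)$ is strictly increasing. If $d=3$, the sum $\lambda_{x_\ell}(1)+\lambda_{x_\ell}(2)$ lies in $[3\alpha_\ell\Delta,5\alpha_\ell\Delta]$ for $\ell\le n$ and in $[30\ell-12,30\ell+8]$ for $\ell>n$, so it is strictly increasing. In both cases no element of $S$ is dominated. Thus $S^\star(\lambda)=S$ as soon as some $x_\ell$ dominates $0$. For $U=0$, the answer $x_1$ does.

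\paragraph{Non-colourable instances.}
Suppose that no $x_\ell$ dominates $0$ under $\lambda$. Then each $\lambda_{x_\ell}$ has a negative coordinate, which must be one of the first two. So each $i\in[n]$ has a colour $c(i)\in\{1,2\}$ with $u_i(c(i))<-7\Delta/4$. Suppose that a triple $(i,j,k)$ has constant colour $c$, and let $\ell$ be the index of this triple and $c$. Then
\[
\lambda_{x_\ell}(c)>-4\Delta+21\Delta/4-\Delta/4>0\qquad\text{and}\qquad\lambda_{x_\ell}(3-c)\ge30\ell-4>0,
\]
a contradiction. Hence the instance is colourable. For a non-colourable instance, we conclude that $r(\theta,w)^2\ge1/(2h)$, that is, $T^\star(\theta)\le4h$.

\paragraph{Colourable instances.}
Given a valid $\sigma$, let now $U^\top e_i=3\Delta\sigma_iv$ for $i\in[n]$, let the other rows of $U$ be zero, and put $\lambda=\theta+U$. For $\ell\le n$, one coordinate of $\lambda_{x_\ell}$ equals $-\alpha_\ell\Delta$. For the index $\ell$ of a triple and an objective $c$, we have $|\sigma_i+\sigma_j+\sigma_k|=1$, so $\lambda_{x_\ell}(c)\le-\Delta$. No element of $S$ dominates $0$, so $\lambda\in\alt(S)$. Each arm has $\ell_1$-norm at most $3$ on $e_1,\dots,e_n$. Thus $U^\top a$ is a multiple of $v$ with coefficient at most $9\Delta$ in absolute value.
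\end{proof}

\subsection{Reduction}\label{app:reduction}

For $\Lambda\ge1$, the parameter $\theta/\Lambda$ has Pareto set $S$ and characteristic time $\Lambda^2T^\star(\theta)$, since $\alt(S)$ is a cone. For $\delta\le1/10$, let
\[
t:=\frac{\Lambda^2\log(1/\delta)}{410\,q\Delta^2},\qquad E:=\{\tau_\delta\le t,\ \wh S=S\}.
\]

\begin{lemma}\label{lem:test}
Run a $\delta$-correct algorithm on $\theta/\Lambda$. If the instance is colourable, then $\bP(E)\le0.41$. If $\bE[\tau_\delta]\le t/4$, then $\bP(E)\ge0.65$.
\end{lemma}

\begin{proof}
The second claim follows from Markov's inequality and $\delta$-correctness. For the first, take $\lambda$ from Lemma~\ref{lem:gadget}, so that $\bP_{\lambda/\Lambda}(E)\le\delta$. By the chain rule, the Kullback--Leibler divergence between the laws of the first $\lfloor t\rfloor$ rounds under $\theta/\Lambda$ and $\lambda/\Lambda$ is at most $81q\Delta^2t/(2\Lambda^2)\le0.1\log(1/\delta)$. By data processing, it is at least $\bP_{\theta/\Lambda}(E)\log(1/\delta)-\log2$. Hence $\bP_{\theta/\Lambda}(E)\le0.1+\log2/\log10\le0.41$.
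\end{proof}

The matrix $\theta/\Lambda$ is computed from the triples without knowing whether they are colourable. We can therefore simulate the first $\lfloor t\rfloor$ rounds of the algorithm. The digits of the Gaussian observations that it reads can be generated with polynomial overhead and total variation error $0.01$. Suppose that $\bE[\tau_\delta]\le t/4$ on all large non-colourable instances. Then, by Lemma~\ref{lem:test}, a constant number of simulations decides colourability with bounded error. In the two proofs below, $t$ and the bit lengths of $\theta/\Lambda$ and $\delta$ are polynomial in $h$.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Take $\Delta=h^{-k}$ for a constant integer $k$ chosen below, and $\Lambda=300h/\Delta$. Since $\|\mu_\ell\|_\infty\le30p$, all entries and all means of $\theta$, and of the alternative $\lambda$ of Lemma~\ref{lem:gadget}, are at most $246p/\Delta+9\le\Lambda$ in absolute value. So $\theta/\Lambda$ and $\lambda/\Lambda$ lie in $[-1,1]^{h\times d}$ and satisfy $B\le1$. We have $L=\cO(h^3)$ and $t=\Theta(h^{2+4k})\log(1/\delta)$.

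On non-colourable instances, $T^\star(\theta/\Lambda)\le4h\Lambda^2=\cO(h^{3+2k})$. Let $b$ be the degree of the factor $\poly(L)$. Then
\[
\poly(L)(1+T^\star)^{2-\veps}=\cO\big(h^{3b+6+4k-2k\veps}\big),
\]
which is $o(h^{2+4k})$ once $2k\veps>3b+4$. Under assumption 1), this gives $\bE[\tau_\delta]\le t/4$ for large $h$. Under assumption 2), the same holds with $\delta=2^{-h^{k'}}$, where the constant $k'$ is large enough to absorb the term $\poly(L,T^\star)$. In both cases set splitting is in $\mathrm{BPP}$.
\end{proof}

\paragraph{Preprocessing.}
For $d\ge4$, we may include all $n^3$ triples in the construction and replace $-4\Delta$ by $-10\Delta$ for the triples absent from the instance. The alternative built from a colouring then has $\lambda_{x_\ell}(c)\le-\Delta$ for those triples too, and the rest of the proof is unchanged. The set $\cA$ now depends only on $n$. An algorithm as in Theorem~\ref{thm:four} that receives polynomial-size advice depending on $(\cA,\Sigma,\delta)$ would thus put set splitting in $\mathrm{BPP/poly}=\mathrm{P/poly}$.

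\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Take $d=3$ and $\Lambda=1$, so that $t\ge\log(1/\delta)/(820\Delta^2)$. We may assume $C\ge1$. We will choose $1/\Delta$ to be an integer polynomial in $h$, so that $L$ and $\kappa$ are polynomial in $h$. Take $\delta=2^{-h^{k'}}$ for a large constant $k'$. On non-colourable instances $T^\star\le4h$, hence $\bE[\tau_\delta]\le5hC\log(1/\delta)$. This is at most $t/4$ as soon as
\[
16400\,hC\Delta^2\le1 .
\]
In case 1), $C=\cO(\Delta^{2\veps-2})$, and the condition holds for large $h$ with $\Delta=h^{-k}$ and $2k\veps>1$. The simulation takes polynomial time.

In case 2), take $1/\Delta=\lceil\sqrt{16400\,hC}\rceil$. Then $\kappa=\cO(h)=\cO(n+m)$, and the simulation takes time $2^{o(n+m)}$.
\end{proof}

\end{document}
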